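\documentclass{amsart}
\usepackage{amsmath,amsfonts,amssymb,tikz}
\tikzstyle{vertex}=[circle, draw, inner sep=0pt, minimum size=5pt]
\tikzstyle{bvertex}=[circle, draw, fill=black, inner sep=0pt, minimum size=5pt]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\begin{document}
\title{Internal Vertices That Survive \\ Time-Domain Kron Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

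\begin{abstract}
Kron reduction removes the internal vertices of a circuit while preserving its admittance matrix. We ask how many internal vertices are needed to preserve the terminal behavior in the time domain, when the reduced network may have any graph and components of any order. If the constitutive relations must have nonnegative coefficients, we show that a lumped transmission line, which has three terminals, has no equivalent with fewer internal vertices. We also bound from below the number of spurious modes of a smaller model with the same admittance matrix. If arbitrary real coefficients are allowed, $n-2$ internal vertices suffice for every well-posed network with $n$ terminals, and this bound is optimal.
\end{abstract}

\maketitle

\section{Introduction}

A power grid, seen from its generators, is a large circuit with few terminals. Kron reduction simplifies it by eliminating the buses at which no current is injected. Each elimination replaces a star with admittances $y_1,\ldots,y_r$ by a mesh with admittances $y_jy_l/(y_1+\cdots+y_r)$. Applied to rational functions of the frequency $s$, this rule preserves the admittance matrix at all frequencies at once.

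It need not preserve the transients. Take a $Y$ circuit made of two unit resistors and a unit capacitor, and short its terminals together. The terminal currents are then the multiples of $(1,1,-2)e^{-2t}$. The corresponding $\Delta$ circuit has admittances $1/(s+2)$, $s/(s+2)$ and $s/(s+2)$. Each of its edges has a transient of its own, so its terminal currents can be $we^{-2t}$ for any vector $w$ whose entries add up to zero. The conversion has created a \emph{spurious mode}.

Caliskan and Tabuada~\cite{CT} require a reduction to preserve the whole set of terminal trajectories, called the terminal behavior. In their generalized electrical networks every edge obeys a relation $p(\frac{d}{dt})I=q(\frac{d}{dt})V$, where the polynomials $p$ and $q$ have nonnegative coefficients. They eliminate all internal vertices, without raising the order of these relations, when all the $p$'s are proportional and all the $q$'s are proportional. Their example of an irreducible network becomes reducible once the order is allowed to grow. This suggests a more modest goal. If we accept any order, and let some internal vertices remain, how many do we need?

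The contribution of this paper is to answer this question in the worst case. With nonnegative coefficients we may need all of them. The lumped transmission line in Figure~\ref{fig:ladder} has three terminals and $N$ internal vertices, and every generalized electrical network with the same terminal behavior has at least $N$ internal vertices. More generally, if such a network has the admittance matrix of an RLC line, $h$ internal vertices and $k$ spurious modes, then
$$(h+1)(2k+1)\ge N+1.$$
These bounds survive small perturbations, which gives open sets of irreducible RL networks. With arbitrary real coefficients the answer changes completely: $n-2$ internal vertices suffice for $n$ terminals, and some RL networks need that many. In particular, one internal vertex then suffices for the line.

\begin{figure}[t]
\begin{center}
\begin{tikzpicture}[scale=0.9]
\node[vertex] (a) at (0,1.3) [label=left:$\alpha$]{};
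\node[bvertex] (1) at (1.5,1.3) [label=above:$1$]{};
\node[bvertex] (2) at (3,1.3) [label=above:$2$]{};
\node[bvertex] (3) at (5.5,1.3) [label=above:$N$]{};
\node[vertex] (b) at (7,1.3) [label=right:$\beta$]{};
\node[vertex] (o) at (3.5,0) [label=below:$o$]{};
\draw (a)--node[above]{$z_0$}(1)--node[above]{$z_1$}(2);
\draw[dashed] (2)--(3);
\draw (3)--node[above]{$z_N$}(b);
\draw (1)--node[below left]{$y_1$}(o);
\draw (2)--node[right]{$y_2$}(o);
\draw (3)--node[below right]{$y_N$}(o);
\end{tikzpicture}
\end{center}
\caption{A ladder with series impedances $z_j$ and shunt admittances $y_j$. Its terminals are $\alpha$, $\beta$ and $o$.}
\label{fig:ladder}
\end{figure}

Static Kron reduction is studied in~\cite{DB}, and terminal behaviors of circuits in~\cite{Schaft,VW}. Beyond the proportional case of~\cite{CT}, the closest result we know is due to Singh, Dhople, D\"orfler and Giannakis~\cite{Singh}. They eliminate the internal potentials of general RL networks exactly, but their reduced model is a system of differential equations and not, in general, a network of two-terminal components. Common factors created by repeated star-mesh conversions are familiar in circuit simulation~\cite{QC}. Hughes~\cite{Hughes} shows how uncontrollable modes affect the number of inductors and capacitors needed to realize a behavior. Such counts do not bound the number of vertices here, since a single edge may have any order. For static nonlinear networks with three terminals, the failure of bounded-size reduction was proved in~\cite{Klimm} for gas networks and in~\cite{Chen} for power laws, with the reduced network obeying the same law as the original. Our networks are linear, and we leave the order of their replacements free. We know of no earlier lower bound that grows with the size of the network in this setting.

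\section{Notation and Definitions}

Let $A=\R[s]$ and $K=\R(s)$. We set $\deg(q/p)=\deg q-\deg p$ and $\deg 0=-\infty$. We order the field $K$ by writing $f>0$ when $f(s)>0$ for all large real $s$. Thus $|f|\le|g|$ implies $\deg f\le\deg g$. For $x,x'\in K^2$, $\det(x,x')$ is the determinant of the matrix with columns $x$ and $x'$. A square polynomial matrix is \textit{unimodular} if its inverse is polynomial.

All signals are smooth functions on $\R$, and $\partial=\frac{d}{dt}$. For $f\in K$, let $(\cR f)(t)$ be the sum of the residues of $e^{st}f(s)$ at its poles in $\mathbb{C}$. We apply $\cR$ to vectors entrywise. Then $\cR(pf)=p(\partial)\cR f$ for $p\in A$, and $\cR f=0$ if and only if $f\in A$. We use two standard facts on differential equations~\cite[Ch.~3]{PW}. The operator $p(\partial)$ is surjective when $p\neq0$. If $T\in A^{r\times r}$ is nonsingular, the solutions of $T(\partial)x=0$ form a finite-dimensional space of exponential polynomials. Every exponential polynomial is in the image of $\cR$, so
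\begin{equation}\label{kernel}
\ker T(\partial)=\cR(T^{-1}A^r).
\end{equation}

Graphs $\mathcal{G}=(\mathcal{V},\mathcal{E})$ are finite and connected. They have no loops but may have parallel edges. Edges are oriented arbitrarily, and the incidence matrix $B$ has an entry $-1$ at the tail and $1$ at the head of each edge. A \textit{flow} from $\alpha$ to $\beta$ assigns real numbers $w_{uv}=-w_{vu}$ to pairs of adjacent vertices, with $\sum_v w_{uv}=0$ for $u\notin\{\alpha,\beta\}$. Its \textit{value} is $\sum_v w_{\alpha v}$. It is \textit{acyclic} if the pairs $(u,v)$ with $w_{uv}>0$ contain no directed cycle. We need the following standard fact, which is obtained by repeatedly subtracting the largest possible flow along a path.

\begin{lemma}[Flow decomposition, {\cite[Sec.~3.5]{AMO}}]\label{lem:flow}
An acyclic flow from $\alpha$ to $\beta$ with value $W\ge0$, positive on exactly $r$ pairs, is a sum of at most $r$ positive flows along directed paths from $\alpha$ to $\beta$ formed by these pairs. In particular, $|w_{uv}|\le W$ for every pair. If $W>0$, then $w_{uv}\ge W/r$ along one of the paths.
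\end{lemma}

\section{Kirchhoff's Laws and Free Responses}

Split $\mathcal{V}$ into $n\ge2$ \textit{boundary vertices}, or terminals, and a set $\mathcal{V}_i$ of \textit{internal vertices}. We measure potentials relative to one boundary vertex $o$ and omit the current injected at $o$. Nothing is lost, since only potential differences enter the equations and the injected currents add up to zero. Let $B_b$ and $B_i$ consist of the rows of $B$ indexed by the other $n-1$ boundary vertices and by $\mathcal{V}_i$.

Each edge $e$ carries a pair of polynomials $(p_e,q_e)$ with $p_e\ne0$, and has \textit{admittance} $y_e=q_e/p_e$. Put $P=\diag(p_e)$, $Q=\diag(q_e)$ and $Y=P^{-1}Q$. The edge currents $J$, the potentials $\psi_b,\psi_i$ and the injected currents $I_b$ obey
\begin{equation}\label{laws}
P(\partial)J=Q(\partial)(B_b^T\psi_b+B_i^T\psi_i),\qquad B_iJ=0,\qquad B_bJ=I_b.
\end{equation}

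\begin{definition}
These data form a \textit{signed network} if they are well posed, meaning that $B_iYB_i^T$ is invertible over $K$. The coefficients may have either sign, and $q_e=0$ is permitted. They form a \textit{generalized electrical network}~\cite{CT} if all $p_e$ and $q_e$ are nonzero and have nonnegative coefficients. The \textit{order} is the largest degree of these polynomials. The \textit{terminal behavior} $\cB$ is the set of pairs $(\psi_b,I_b)$ for which~\eqref{laws} has a solution $(J,\psi_i)$. The space of \textit{free responses} is $\cF=\{I_b:(0,I_b)\in\cB\}$.
\end{definition}

Every generalized electrical network is a signed network, because $B_iY(s)B_i^T$ is positive definite for real $s>0$. For a signed network, define
$$T=\begin{bmatrix}P&-QB_i^T\\ B_i&0\end{bmatrix},\qquad
\delta=\det T=\det P\,\det(B_iYB_i^T),$$
$$\Lambda=\begin{bmatrix}B_b&0\end{bmatrix}T^{-1}\begin{bmatrix}QB_b^T\\0\end{bmatrix}
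=B_bYB_b^T-B_bYB_i^T(B_iYB_i^T)^{-1}B_iYB_b^T.$$
The symmetric matrix $\Lambda$ is the \textit{admittance matrix}. Both $\delta$ and $\delta\Lambda$ are polynomial in $s$ and in the coefficients of the edges.

Next we record how the potential of a vertex $v$ depends on $\psi_b$ in the frequency domain, by a vector $\varphi_v\in K^{n-1}$. We set $\varphi_o=0$ and assign the standard unit vectors to the other boundary vertices. The remaining vectors are determined by $B_iYB^TH=0$, where $H$ has rows $\varphi_v^T$. Then $\Lambda=B_bYB^TH$. Let $V_e=\sum_vB_{ve}\varphi_v$ and define the $A$-module
\begin{equation}\label{module}
M=\sum_{v\in\mathcal{V}}A\,\varphi_v+\sum_{e\in\mathcal{E}}A\,\frac{V_e}{p_e}\ \subset K^{n-1}.
\end{equation}
It contains $A^{n-1}$, the vectors $y_eV_e$, and hence the columns of $\Lambda$. Although $M$ is defined by the interior of the network, it can be read off at the terminals. This is a consequence of the classical reciprocity identity.

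\begin{lemma}\label{lem:module}
For signed networks the following statements hold.
\begin{enumerate}
\item[(a)] $\cF=\cR M$ and $M=\{x\in K^{n-1}:\cR x\in\cF\}$.
\item[(b)] There are a basis $u_1,\ldots,u_{n-1}$ of $A^{n-1}$ and monic polynomials $\theta_{n-1}\mid\cdots\mid\theta_1$ such that $M=\bigoplus_jA\,u_j/\theta_j$. The product $\theta_1\cdots\theta_{n-1}$ divides $\delta$. In particular, if $n=3$, then $\delta x\in A^2$ and $\delta\det(x,x')\in A$ for all $x,x'\in M$.
\item[(c)] Two networks with the same boundary vertices have the same terminal behavior if and only if they have the same $\Lambda$ and the same $\cF$.
\end{enumerate}
\end{lemma}

\textit{Proof.} (a) Let $r$ be the size of $T$. Suppose that rational vectors $J,\psi_i$ satisfy $T(J,\psi_i)=(a,b)\in A^r$, that is, $J=YB_i^T\psi_i+P^{-1}a$ and $B_iJ=b$. Since $H^TBYB_i^T=0$, computing $H^TBJ$ in two ways gives
\begin{equation}\label{recip}
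B_bJ+\sum_{v\in\mathcal{V}_i}b_v\varphi_v=\sum_{e\in\mathcal{E}}a_e\frac{V_e}{p_e}.
\end{equation}
As $(a,b)$ ranges over $A^r$, the vectors $B_bJ$ together with $A^{n-1}$ therefore generate $M$. By~\eqref{kernel}, $\cF=\cR M$. The second identity follows because $M$ contains $\ker\cR=A^{n-1}$.

(b) The basis is given by the Smith normal form. By~\eqref{recip}, $M/A^{n-1}$ is a quotient of $T^{-1}A^r/A^r$. Multiplication by $s$ has characteristic polynomial $\theta_1\cdots\theta_{n-1}$ on the former space and $\delta$, up to a constant, on the latter. This gives the divisibility.

(c) Let $c$ be the product of the determinants $\delta$ of the two networks. Every $\psi_b$ can be written as $c(\partial)\eta$. Since $cT^{-1}$ is polynomial, \eqref{laws} then has a solution with $I_b=(c\Lambda)(\partial)\eta$. By linearity,
$$\cB=\{(c(\partial)\eta,\ (c\Lambda)(\partial)\eta+I):\eta\text{ smooth},\ I\in\cF\}.$$
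So $\Lambda$ and $\cF$ determine $\cB$. Conversely, suppose that the behaviors agree, and let $\Lambda,\hat\Lambda$ be the admittance matrices. The free responses agree, and the operator $(c\Lambda-c\hat\Lambda)(\partial)$ has its image in the finite-dimensional space $\cF$. This operator must be zero.\hfill$\Box$

The sign condition enters through the next lemma. The flow in its proof is the discrete Wronskian of two harmonic functions, familiar from Green's identity and the Doob transform.

\begin{lemma}\label{lem:wronskian}
Consider a generalized electrical network with boundary vertices $\alpha,\beta,o$ and $h$ internal vertices. For adjacent vertices $u,v$, let $y_{uv}$ be the sum of the admittances of the edges joining them, and put
$$J_{uv}=y_{uv}(\varphi_v-\varphi_u)\in M,\qquad w_{uv}=\det(\varphi_u,J_{uv})=\det(\varphi_v,J_{uv}).$$
At every real $s>0$, the entries of $\varphi_v$ lie in $[0,1]$, the entries of $J_{uv}$ have absolute value at most $\tr\Lambda$, and $|w_{uv}|\le|\Lambda_{\alpha\beta}|$. If $\Lambda_{\alpha\beta}(s)\ne0$, there is a path from $\alpha$ to $\beta$ with at most $h+1$ edges along which $w_{uv}(s)\ge|\Lambda_{\alpha\beta}(s)|/(h+2)^2$.
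\end{lemma}

\textit{Proof.} Fix $s>0$, so that all admittances are positive numbers, and write $\varphi_v=(f_v,g_v)$. The maximum principle gives $0\le f_v,g_v\le1$. After identifying $\beta$ with $o$, the numbers $y_{uv}(f_u-f_v)$ form a flow of value $\Lambda_{\alpha\alpha}$. It is acyclic because $f$ decreases along it. Lemma~\ref{lem:flow} thus bounds the first entry of $J_{uv}$ by $\Lambda_{\alpha\alpha}$ in absolute value, and likewise the second by $\Lambda_{\beta\beta}$.

The numbers $w_{uv}=y_{uv}(f_ug_v-f_vg_u)$ are antisymmetric, and they vanish if $\varphi_u=0$ or $\varphi_v=0$. In particular they vanish at $o$. The sum $\sum_vw_{uv}=\det(\varphi_u,\sum_vJ_{uv})$ is zero at internal vertices, and equals $\sum_vy_{\alpha v}g_v=-\Lambda_{\alpha\beta}\ge0$ at $\alpha$. Hence $w$ is a flow from $\alpha$ to $\beta$. It is acyclic, since $w_{uv}>0$ implies that $g/(f+g)$ is larger at $v$ than at $u$. It involves at most $h+2$ vertices, and Lemma~\ref{lem:flow} gives the remaining claims.\hfill$\Box$

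\section{Main Results}

We measure the failure of a frequency-domain reduction by counting the transients that it adds.

\begin{definition}
Let $\cN$ and $\hat\cN$ have the same admittance matrix, and let $\cF$ and $\hat\cF$ be their spaces of free responses. The number of \textit{spurious modes} of $\hat\cN$, as a model of $\cN$, is $k=\dim\hat\cF/(\hat\cF\cap\cF)$.
\end{definition}

By Lemma~\ref{lem:module}(c), a network with the same terminal behavior as $\cN$ has the same admittance matrix and no spurious modes.

\begin{definition}
A \textit{ladder} with $N\ge1$ internal vertices is a generalized electrical network on the vertices $0,1,\ldots,N+1,o$, with boundary vertices $\alpha=0$, $\beta=N+1$ and $o$. For $0\le j\le N$ it has an edge from $j$ to $j+1$ with $(p,q)=(z_j,1)$. For $1\le j\le N$ it has an edge from $o$ to $j$ with $(p,q)=(1,y_j)$. We require all the polynomials $z_j$ to have the same degree $d_z$, all the $y_j$ to have the same degree $d_y$, and $d=d_z+d_y\ge1$.
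\end{definition}

We relax the reduction problem of~\cite{CT} as follows.

\begin{problem}[Partial Kron Reduction]\label{prob}
Can every generalized electrical network with $n$ boundary vertices be replaced by a network of arbitrary order, with the same terminal behavior, whose number of internal vertices is bounded in terms of $n$?
\end{problem}

The answer is negative if the replacement must be a generalized electrical network.

\begin{theorem}\label{thm:ladder}
Let $\cL$ be a ladder with $N$ internal vertices and let $\nu\ge\max(d_z,d_y)$. There is an $\varepsilon>0$ with the following property. Let $\cN$ be a generalized electrical network of order at most $\nu$, with the graph and boundary vertices of $\cL$, whose coefficients are within $\varepsilon$ of those of $\cL$. Let $\hat\cN$ be a generalized electrical network, on any graph and of any order, with the same admittance matrix as $\cN$. If $\hat\cN$ has $h$ internal vertices and $k$ spurious modes, then
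\begin{equation}\label{tradeoff}
(h+1)(d+4k)\ge(N+1)d.
\end{equation}
In particular, if $\hat\cN$ has the same terminal behavior as $\cN$, then $h\ge N$.
\end{theorem}

We give each vertex of $\hat\cN$ a position along the ladder, and show that the edges of a suitable path advance this position only slowly. Step~1 below is Cauer's continued fraction description of a ladder~\cite{Cauer}. Step~2 is a version, sensitive to signs, of the classical fact that bounded partial quotients prevent good rational approximation; see~\cite{Schmidt} for continued fractions over function fields.

\medskip
\textit{Proof. Step 1: the module of the ladder.} Define polynomial vectors $\Phi_j=(f_j,g_j)$ and $\Xi_j=(F_j,G_j)$ by
\begin{equation}\label{rec}
\Phi_{j+1}=\Phi_j+z_j\Xi_j\quad(0\le j\le N),\qquad \Xi_j=\Xi_{j-1}+y_j\Phi_j\quad(1\le j\le N).
\end{equation}
The second entries are computed forward from $g_0=0$, $G_0=1$, and the first entries backward from $f_{N+1}=0$, $F_N=-1$. By induction, $f_j,g_j,-F_j,G_j$ have nonnegative coefficients. Apart from $g_0$ and $f_{N+1}$, their degrees are
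\begin{equation}\label{degrees}
\begin{aligned}
\deg f_j&=(N+1-j)d-d_y,&\qquad \deg g_j&=jd-d_y,\\
\deg F_j&=(N-j)d,& \deg G_j&=jd.
\end{aligned}
\end{equation}
Put $\chi=g_{N+1}$ and $D=\deg\chi=(N+1)d-d_y$.

By~\eqref{rec}, all the pairs $(\Phi_j,\Xi_j)$ and $(\Phi_{j+1},\Xi_j)$ have the same determinant and generate the same module $S\subset A^2$. Evaluating at the two ends shows that this determinant is $\chi=f_0$. The basis $\Phi_{N+1}=(0,\chi)$, $\Xi_N=(-1,G_N)$ gives
\begin{equation}\label{member}
S=\{x\in A^2:\chi\text{ divides }\det(x,\Xi_N)\}.
\end{equation}
This basis and the basis $\Phi_0=(\chi,0)$, $\Xi_0=(F_0,1)$ also show that if one entry of $x\in S$ is zero, then $\chi$ divides the other.

The recurrences~\eqref{rec} are the circuit equations of $\cL$. For $\cL$ we therefore have $\varphi_j=\Phi_j/\chi$ and $M=\chi^{-1}S$. The second column of its admittance matrix $\Lambda$ is $\Xi_N/\chi$, so $\Lambda_{\alpha\beta}=-1/\chi$. Cramer's rule for the tridiagonal matrix $B_iYB_i^T$ gives the second entry of $\varphi_1$ as
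$$\frac{1}{z_1\cdots z_N\det(B_iYB_i^T)}=\frac{z_0}{\delta}.$$
This entry is also $g_1/\chi=z_0/\chi$, so $\delta=\chi$.

\medskip
\textit{Step 2: $S$ has no small vectors.} We claim that every $x=(F,G)\in S$ satisfies
\begin{equation}\label{gap}
\deg FG\ge D-d_y\ \text{ if }FG>0,\qquad \deg FG\ge D-d_z\ \text{ if }FG<0.
\end{equation}
Replacing $x$ by $-x$ if necessary, we assume $G>0$.

Suppose that $F>0$. Then $\det(\Phi_0,x)>0>\det(\Phi_{N+1},x)$, and $\det(\Phi_j,\Phi_{j+1})=z_j\chi>0$. Cramer's rule, at an index where $\det(\Phi_j,x)$ changes sign, gives $\lambda,\mu\ge0$ in $K$ with
$$x=\lambda\Phi_j+\mu\Phi_{j+1}=(\lambda+\mu)\Phi_j+\mu z_j\Xi_j.$$
Since $(\Phi_j,\Xi_j)$ is a basis of $S$, $\lambda+\mu$ is a nonzero polynomial. Hence one of the two vectors $\Phi_j,\Phi_{j+1}$, say $\Phi_l$, has a coefficient of nonnegative degree. No cancellation occurs, so $\deg F\ge\deg f_l$ and $\deg G\ge\deg g_l$. If $1\le l\le N$, then~\eqref{degrees} gives $\deg FG\ge D-d_y$. Otherwise one entry of $x$ has degree at least $D$ and the other is a nonzero polynomial, so the same bound holds.

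Suppose that $F<0$. The vectors $\Phi_{N+1},\Xi_N,\ldots,\Xi_0,-\Phi_0$ lie in the same closed quadrant as $x$. Consecutive ones have determinant $\chi$ or $y_j\chi$, and $\det(\Phi_{N+1},x)>0>\det(-\Phi_0,x)$. As before, $x$ is a nonnegative combination of two consecutive vectors. If these are the first two or the last two, they form a basis of $S$, and the coefficient of $\Xi_N$ or $\Xi_0$ is a nonzero polynomial because $FG\ne0$. Otherwise
$$x=\lambda\Xi_{j-1}+\mu\Xi_j=(\lambda+\mu)\Xi_{j-1}+\mu y_j\Phi_j,$$
and $\lambda+\mu$ is a nonzero polynomial. In every case some $\Xi_l$ has a coefficient of nonnegative degree. Thus $\deg FG\ge\deg F_lG_l=Nd=D-d_z$, which proves~\eqref{gap}.

\medskip
\textit{Step 3: the progress made by one edge.} For nonzero $x=(F,G)\in S$, let $\rho(x)=\deg G-\deg F\in\mathbb{Z}\cup\{\pm\infty\}$. Put $R=(N+1)d=D+d_y$. The \textit{position} $\bar\rho(x)$ is $\rho(x)$ truncated to the interval $[-R,R]$. We have
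\begin{equation}\label{position}
\begin{aligned}
\min(\rho(x),R)&\le2\deg G-D+\gamma&&\text{if }G\ne0,\\
\max(\rho(x),-R)&\ge D-\gamma-2\deg F&&\text{if }F\ne0.
\end{aligned}
\end{equation}
Here we may always take $\gamma=d$, and we may take $\gamma=d_y$ when $F,G\ge0$. If $FG\neq0$, these inequalities follow from~\eqref{gap}. If one entry is zero, they hold because the other has degree at least $D$.

Let $x=(f,g)$, $x'=(f',g')$ and $\xi=(F,G)$ belong to $S$, and suppose that
\begin{equation}\label{hyp}
f,g,f',g'\ge0,\qquad\det(x,\xi)=\det(x',\xi)\ne0,\qquad\deg\det(x,\xi)\le D+2k.
\end{equation}
We claim that
\begin{equation}\label{step}
\bar\rho(x')-\bar\rho(x)\le2d+8k.
\end{equation}
We may assume $\bar\rho(x)<\bar\rho(x')$. Then $\bar\rho(x)=\max(\rho(x),-R)$ and $\bar\rho(x')=\min(\rho(x'),R)$. Also $\rho(x)<\rho(x')$, so $fg'\ne0$ and $\deg f'g<\deg fg'$. By~\eqref{hyp}, $\xi=\eta(x'-x)$ for a nonzero $\eta\in K$. Hence $\det(x,\xi)=\eta(fg'-f'g)$ and
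\begin{equation}\label{budget}
\deg\eta+\deg f+\deg g'\le D+2k.
\end{equation}
There are three cases.

First suppose that $\deg f'<\deg f$ and $\deg g<\deg g'$. Then $FG=\eta^2(f'-f)(g'-g)$ is negative, and~\eqref{gap} gives $2\deg\eta+\deg f+\deg g'\ge D-d_z$. Subtracting this from twice~\eqref{budget} gives $\deg f+\deg g'\le D+d_z+4k$. By~\eqref{position},
$$\bar\rho(x')-\bar\rho(x)\le2(\deg f+\deg g')-2D+2d_y\le2d+8k.$$

Next suppose that $\deg f'\ge\deg f$. Then $\deg g<\deg g'$, so $\deg G=\deg\eta+\deg g'$ and $\deg F\le\deg\eta+\deg f'$. Thus $\rho(x')\le\rho(\xi)$, and~\eqref{budget} reads $\deg G+\deg f\le D+2k$. Applying~\eqref{position} to $\xi$ and $x$ gives
$$\bar\rho(x')-\bar\rho(x)\le2(\deg G+\deg f)-2D+d+d_y\le2d+4k.$$

Finally suppose that $\deg g\ge\deg g'$. Then $\deg f'<\deg f$, so $\deg F=\deg\eta+\deg f$ and $\deg G\le\deg\eta+\deg g$. Thus $\rho(\xi)\le\rho(x)$ and $\deg F+\deg g'\le D+2k$. Applying~\eqref{position} to $x'$ and $\xi$ gives the bound $2d+4k$ again. This proves~\eqref{step}.

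\medskip
\textit{Step 4: a path through the reduced network.} Suppose that no $\varepsilon$ works. Then there are networks $\cN_m$ whose coefficients converge to those of $\cL$, and models $\hat\cN_m$ of them that violate~\eqref{tradeoff}. Only finitely many pairs $(h,k)$ violate it, so we may assume that $h$ and $k$ do not depend on $m$. Let $\delta_m,\Lambda_m,M_m$ belong to $\cN_m$, and let $\hat M_m$ be the module of $\hat\cN_m$. The polynomials $\delta_m$ and $\delta_m\Lambda_m$ have bounded degree, and converge coefficientwise to $\chi$ and $\chi\Lambda$.

By Lemma~\ref{lem:module}(a), $\hat M_m/(\hat M_m\cap M_m)$ has real dimension $k$. The Cayley--Hamilton theorem gives a polynomial $c_m$ of degree $k$ with
$$c_m\hat M_m\subset M_m.$$
Scale its coefficient vector to unit length. After passing to a subsequence and possibly changing signs, $c_m$ converges to a polynomial $c>0$ of degree at most $k$. Fix $s_0>0$ with $c(s_0)\ne0$.

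For large $m$, Lemma~\ref{lem:wronskian}, applied to $\hat\cN_m$ at $s_0$, gives a path $\alpha=v_0,\ldots,v_L=\beta$ with $L\le h+1$. We may assume that $L$ does not depend on $m$. Using the vectors $\varphi_v$ and $J_{uv}$ of $\hat\cN_m$, define
$$x_{m,j}=c_m\delta_m\varphi_{v_j},\qquad\xi_{m,j}=c_m\delta_mJ_{v_jv_{j+1}}.$$
These vectors lie in $\delta_mM_m$, so they are polynomial by Lemma~\ref{lem:module}(b). By Lemma~\ref{lem:wronskian}, their entries are bounded in absolute value, for all $s>0$, by $|c_m|\,\delta_m(1+\tr\Lambda_m)$. They therefore have bounded degree and are uniformly bounded on $[1,2]$. Along a further subsequence they converge coefficientwise to polynomial vectors $x_j$ and $\xi_j$.

The limits belong to $S$. Indeed, let $X_m\to X$ be one of these sequences. The second column $Z_m$ of $\delta_m\Lambda_m$ lies in $\delta_mM_m$ and converges to $\Xi_N$. By Lemma~\ref{lem:module}(b), the functions $\det(X_m,Z_m)/\delta_m$ are polynomials. They have bounded degree and converge at every $s>0$ to $\det(X,\Xi_N)/\chi$. This limit is therefore a polynomial, and $X\in S$ by~\eqref{member}.

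Now pass to the limit in the other conclusions of Lemma~\ref{lem:wronskian}, using $\Lambda_{\alpha\beta}=-1/\chi$. The entries of $x_j$ are nonnegative in $K$, and $\det(x_j,\xi_j)=\det(x_{j+1},\xi_j)$. This determinant has absolute value at most $c^2\chi$ for all $s>0$, and is at least $c^2\chi/(h+2)^2>0$ at $s_0$. So $(x_j,x_{j+1},\xi_j)$ satisfies~\eqref{hyp}. Since $x_0=(c\chi,0)$ and $x_L=(0,c\chi)$, summing~\eqref{step} gives
$$2(N+1)d=\bar\rho(x_L)-\bar\rho(x_0)\le(h+1)(2d+8k).$$
This is~\eqref{tradeoff}, a contradiction.\hfill$\Box$

\medskip
The proof uses the sign condition on $\hat\cN$ only to know that its edge admittances are finite and positive for real $s>0$. The theorem therefore also holds for every signed network $\hat\cN$ with that property. The next example shows that~\eqref{tradeoff} cannot be improved in general by more than a constant factor.

\begin{example}
Take a ladder with $z_j=z$ and $y_j=y$ for all $j$, and suppose that $N+1=(h+1)m$ with $m\ge2$. Keep $o$ and the vertices $0,m,2m,\ldots,N+1$. The block between two consecutive kept vertices is a symmetric ladder, with admittance matrix
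$$\frac{1}{g_m}\begin{bmatrix}G_{m-1}&-1\\-1&G_{m-1}\end{bmatrix}.$$
Replace it by an edge $(p,q)=(g_m,1)$ between its ends and an edge $(g_m,G_{m-1}-1)$ from $o$ to each end. Since $G_{m-1}-1=y(g_1+\cdots+g_{m-1})$, this gives a generalized electrical network $\hat\cN$ with $h$ internal vertices. The admittance matrix and the vectors $\varphi_{jm}=\Phi_{jm}/\chi$ are unchanged.

The recurrences~\eqref{rec} give $\Phi_{l+m}\in A\Phi_l+g_m\Xi_l$, and hence $\Phi_{jm}\in A\Phi_0+g_mS$ by induction. By~\eqref{module}, $\hat M\subset M+A\,\varphi_0/g_m$. Thus $k\le\deg g_m\le md$, and $(h+1)(d+4k)\le5(N+1)d$.
\end{example}

If the replacement may be a signed network, Problem~\ref{prob} has a positive answer. The construction realizes a symmetric polynomial system matrix, in the spirit of Rosenbrock~\cite{Rosenbrock}, as a network.

\begin{theorem}\label{thm:signed}
Let $\cN$ be a signed network with $n$ boundary vertices. With the notation of Lemma~\ref{lem:module}(b), let $h\le n-2$ be the number of indices $j$ with $\theta_j\ne\theta_{n-1}$. Then there is a signed network with $h$ internal vertices and the same terminal behavior as $\cN$.

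For every $n\ge3$ there is a generalized electrical network with $n$ boundary vertices, made of series RL edges, such that every signed network with the same terminal behavior has at least $n-2$ internal vertices.
\end{theorem}

\textit{Proof. Step 1: symmetric systems as networks.} Let $\Gamma\in K^{r\times r}$ be symmetric, and let $\tau_1,\ldots,\tau_r$ be nonzero polynomials with $\tau_j\Gamma_{jl}\in A$ for all $j,l$. Take the complete graph on $\{o,1,\ldots,r\}$. Give the edge $\{j,l\}$ the polynomials $p=\gcd(\tau_j,\tau_l)$ and $q=-p\,\Gamma_{jl}$; the latter is a polynomial by symmetry and B\'ezout's identity. Give the edge $\{o,j\}$ the polynomials $p=\tau_j$ and $q=\tau_j\sum_l\Gamma_{jl}$. After deleting the row and column of $o$, the matrix $BYB^T$ equals $\Gamma$.

Potentials $\psi$ and injected currents $I$ at the vertices $1,\ldots,r$ can occur in this network if and only if
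\begin{equation}\label{rows}
\tau_j(\partial)I_j=\sum_l(\tau_j\Gamma_{jl})(\partial)\psi_l\qquad(1\le j\le r).
\end{equation}
To see this, choose any currents on the edges $\{j,l\}$ that obey their constitutive relations. Such currents exist because each $p(\partial)$ is surjective. The current law at $j$ then determines the current on $\{o,j\}$. Apply $\tau_j(\partial)$ to this law. Since $\tau_j$ is a multiple of $p_e$ for every edge $e$ at $j$, the constitutive relation of $\{o,j\}$ is equivalent to the $j$th equation in~\eqref{rows}.

\medskip
\textit{Step 2: the reduced network.} Write $\Lambda=\sum_{j,l}\lambda_{jl}u_ju_l^T$ with $\lambda_{jl}=\lambda_{lj}\in K$. Since $\Lambda A^{n-1}\subset M$, we have $\theta_j\lambda_{jl}\in A$. Put
$$\theta=\theta_{n-1},\qquad U=[u_1~|~\cdots~|~u_h],\qquad\Theta=\diag(\theta_1,\ldots,\theta_h).$$
Let $Z$ be the matrix $(\lambda_{jl})_{j,l\le h}$ plus a real multiple of the identity, chosen to make $Z$ invertible over $K$. Both $\Theta Z$ and $\theta(\Lambda-UZU^T)$ are polynomial. Take a Smith factorization $\Theta Z=W_1\Sigma W$, with $W_1,W$ unimodular and $\Sigma$ diagonal, and set
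$$\Gamma=\begin{bmatrix}\Lambda-UZU^T&UW^T\\ WU^T&-WZ^{-1}W^T\end{bmatrix},\qquad
(\tau_j)=(\theta,\ldots,\theta,\Sigma_{11},\ldots,\Sigma_{hh}).$$
If $h=0$, this means $\Gamma=\Lambda$. Step~1 applies, because $\Sigma WZ^{-1}=W_1^{-1}\Theta$ is polynomial. Declare the last $h$ vertices internal. The lower right block of $\Gamma$ is invertible and its Schur complement is $\Lambda$. We thus obtain a signed network $\hat\cN$ with admittance matrix $\Lambda$.

To find its free responses, set $\psi_b=0$ and make the invertible change of variables $\eta=W^T(\partial)\psi_i$. Equations~\eqref{rows} become
$$\theta(\partial)\big(I_b-U(\partial)\eta\big)=0,\qquad\Theta(\partial)\eta=0.$$
By~\eqref{kernel}, $\hat\cF=\cR(U\Theta^{-1}A^h+\theta^{-1}A^{n-1})=\cR M=\cF$. Lemma~\ref{lem:module}(c) shows that the terminal behaviors agree.

\medskip
\textit{Step 3: optimality.} Number the boundary vertices $1,\ldots,n$. In this step we record all $n$ terminal currents, and $\mathbf{e}_1,\ldots,\mathbf{e}_n$ is the standard basis of $\R^n$. For $1\le j\le n-2$, join a new internal vertex to $j$, $j+1$ and $j+2$ by edges with $q=1$ and $p=s+1$, $(s+3)/2$ and $s+1$, respectively.

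With zero boundary potentials these stars evolve independently. Each has $\delta=2(s+1)(s+2)$, and its edge admittances at $s=-2$ are $-1,2,-1$. The generalized eigenspace of $\partial$ on $\cF$ for the eigenvalue $-2$ is therefore $Ee^{-2t}$, where $E$ is spanned by the vectors $\mathbf{e}_j-2\mathbf{e}_{j+1}+\mathbf{e}_{j+2}$. The space $E$ has dimension $n-2$. It is orthogonal to $(1,2,\ldots,n)$, so it contains no $\mathbf{e}_j-\mathbf{e}_l$ with $j\ne l$.

Take any signed network with the same terminal behavior and $h'$ internal vertices. Let $X$ be the generalized eigenspace of $\partial$ for $-2$ on its solutions $(J,\psi_i)$ with zero boundary potentials. Taking terminal currents gives a surjection $\pi:X\to Ee^{-2t}$ that commutes with $\partial$. Let $X_0\subset X$ consist of the solutions with $\psi_i=0$.

We claim that $\pi X_0=0$. A solution in $X_0$ has $p_e(\partial)J_e=0$ for all $e$, so it is supported on the subgraph formed by the edges with $p_e(-2)=0$. No component of this subgraph contains two boundary vertices $j\neq l$. Otherwise the current $e^{-2t}$ along a path between them, with all potentials zero, would be a solution and would put $\mathbf{e}_j-\mathbf{e}_l$ in $E$. The injected currents add up to zero on each component, which proves the claim.

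The finite-dimensional space $X/X_0$ is identified, through $\psi_i$, with a space of $\R^{h'}$-valued functions. On it the kernel of $\partial+2$, and hence also its cokernel, has dimension at most $h'$. Since $\partial+2$ annihilates $Ee^{-2t}$, the surjection $\pi$ factors through this cokernel. Thus $n-2\le h'$.\hfill$\Box$

\begin{example}
Consider the ladder with $N=2$, $z_j=1$ and $y_j=s$, for which $\chi=(s+1)(s+3)$. By Theorem~\ref{thm:ladder}, an equivalent generalized electrical network needs two internal vertices. Now take a single internal vertex $v$ and the following admittances, each written as $q/p$ in lowest terms:
$$y_{\alpha v}=s+2,\quad y_{\beta v}=1,\quad y_{ov}=-\frac{s+3}{s+2},\quad y_{\alpha\beta}=-1,\quad y_{\alpha o}=2,\quad y_{\beta o}=1.$$
Both networks have $\Lambda_{\alpha\alpha}=\Lambda_{\beta\beta}=1-(s+2)/\chi$ and $\Lambda_{\alpha\beta}=-1/\chi$. In both, the free responses are $-((\partial+2)\eta,\eta)$ with $\chi(\partial)\eta=0$. Here $\eta$ is the potential of vertex $2$ in the ladder, and of $v$ in the signed network. The terminal behaviors are therefore equal.
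\end{example}

\section{Application to Transmission Lines and Power Networks}

A long transmission line is commonly modeled by a chain of sections, with series impedances $r_j+\ell_js$ and shunt admittances $\sigma_j+c_js$. Its terminals are the two ends and the neutral. We call it an \textit{RLC line} if $\ell_j,c_j>0$ and $r_j,\sigma_j\ge0$ for all $j$. We call it an \textit{RC line} if $\ell_j=0$, $r_j,c_j>0$ and $\sigma_j\ge0$ for all $j$. The sections need not be identical.

\begin{corollary}
Let a generalized electrical network with $h$ internal vertices have the admittance matrix of a line with $N$ internal vertices, and let $k$ be its number of spurious modes. Then $(h+1)(2k+1)\ge N+1$ for an RLC line, and $(h+1)(4k+1)\ge N+1$ for an RC line. On the other hand, each of these lines has the same terminal behavior as a signed network with at most one internal vertex.
\end{corollary}

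\textit{Proof.} These lines are ladders with $d=2$ and $d=1$, respectively. Apply Theorem~\ref{thm:ladder} with $\cN=\cL$, and Theorem~\ref{thm:signed} with $n=3$.\hfill$\Box$

\medskip
Grids of short lines are modeled by \textit{RL networks}, in which every edge has $(p_e,q_e)=(r_e+\ell_es,1)$ with $r_e,\ell_e>0$. If the ratio $r_e/\ell_e$ is the same on all edges, the network is called homogeneous, and all its internal vertices can be eliminated~\cite{CT}. The opposite extreme also occurs.

\begin{corollary}\label{cor:RL}
For all $n\ge3$ and $N\ge1$ there is a graph with $n$ boundary and $N$ internal vertices, and a nonempty open set of RL networks on it, with the following property. Every generalized electrical network with the same terminal behavior as one of these networks has at least $N$ internal vertices.
\end{corollary}

\textit{Proof.} For $n=3$, apply Theorem~\ref{thm:ladder} with $z_j=1+s$, $y_j=1$ and $\nu=1$. It covers all RL networks in which $(r_e,\ell_e)$ is close to $(1,1)$ on the series edges and close to $(1,0)$ on the shunt edges.

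For $n>3$, join $n-3$ new boundary vertices to $o$ by arbitrary RL edges. Given an equivalent network, identify the new vertices with $o$ in both networks and delete the resulting loops. On terminal behaviors this amounts to setting the new potentials to zero and forgetting the new currents. It preserves equivalence and the number of internal vertices, so the case $n=3$ applies.\hfill$\Box$

\medskip
With signed coefficients, a typical RL network needs at most one internal vertex, however many terminals it has.

\begin{corollary}\label{cor:generic}
Fix a graph and its boundary vertices. For all positive values of $(r_e,\ell_e)_{e\in\mathcal{E}}$ outside the zero set of a nonzero polynomial, the RL network has the same terminal behavior as a signed network with at most one internal vertex.
\end{corollary}

\textit{Proof.} By the matrix-tree theorem,
$$\delta=\sum_{\mathcal{T}}\ \prod_{e\notin\mathcal{T}}(r_e+\ell_es),$$
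where $\mathcal{T}$ ranges over the spanning trees of the graph obtained by identifying all boundary vertices. Setting $r_e=\ell_e=0$ on one such tree leaves a single product, of the same degree, whose roots can be chosen distinct. So the discriminant of $\delta$ is a nonzero polynomial in the parameters. Where it does not vanish, Lemma~\ref{lem:module}(b) gives $\theta_j=1$ for $j\ge2$, and Theorem~\ref{thm:signed} applies with $h\le1$.\hfill$\Box$

\medskip
The edges in Corollary~\ref{cor:generic} may have high order and need not be passive, so the reduced network is an exact model and not a circuit design. The neighborhood in Theorem~\ref{thm:ladder} comes from a compactness argument, and we have no estimate of its size. The networks in Corollary~\ref{cor:RL} are far from homogeneous, since their shunt edges are almost resistive. We do not know whether nearly homogeneous RL networks have equivalents with nonnegative coefficients and a number of internal vertices bounded in terms of $n$.

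\end{document}
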